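# Loops of four covariances determine the directed architecture of random linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The width of the distribution of covariances between neurons is used to estimate how close cortex operates to instability. This estimate presupposes a homogeneous network. We here solve the inverse problem for stable linear networks of $N$ neurons with independent Gaussian or bounded synapses and a fixed number $K\ge2$ of populations of known sizes. Time-integrated covariances are symmetric. Nevertheless, as $N\to\infty$, their products around loops of at most four neurons determine all directed connection variances, all noise levels, and hence the radius of the bulk spectrum of every such network. A random sample of $m\gg N^{1/2}$ neurons of known type suffices, and $m\gg N^{1/3}$ suffices for almost every network. For centered Gaussian synapses both exponents are optimal, the first provided that $K\ge3$ and the sizes are not all equal. The width alone cannot certify criticality: for $m\ll N^{1/3}$, a homogeneous centered Gaussian network arbitrarily close to instability is indistinguishable from a network of sufficiently many layers whose radius is arbitrarily close to zero.

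---

Cortex is a disordered system with several species of constituents. Single synapses appear random, but their statistics depend on the types of the two neurons and on the direction of the connection. These statistics fix the radius $R$ of the bulk of eigenvalues of the connectivity, and with it the distance to the instability at $R=1$ [1,2]. Dahmen, Diesmann, and Helias [3] asked what parallel recordings reveal about this structure and this distance. For a homogeneous network they derived

$$R^2\approx1-\Big(1+N\,\overline{\delta c_{ij}^2}\big/\overline{c_{ii}}^{\,2}\Big)^{-1/2},\tag{1}$$

where $\overline{\delta c_{ij}^2}$ is the variance of the cross-covariances and $\overline{c_{ii}}$ the mean auto-covariance. The formula places macaque motor cortex near instability [3,4]. Its authors suggested that it carries over qualitatively to other topologies and to heterogeneous noise.

Later work has mostly treated the forward problem. Field-theoretic expressions for the mean and variance of covariances are available for structured networks [5]. The covariance spectrum is known for several random ensembles and can be fitted to data [6], and the underlying linear description has been derived for nonlinear networks [7,8]. Methods that recover the direction of connections draw on sparsity [9] or on temporal structure [8]. The obstacle is that an integrated covariance matrix fixes the connectivity only up to a rotation. Whether its statistics identify a dense structured network, or even its radius, has to our knowledge remained open.

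We here answer this question for linear networks with bounded response, independent synapses, and finitely many labeled populations of known sizes. The quenched disorder removes the rotational ambiguity, much as non-Gaussian noise does in causal discovery [10]. Loops of two covariances, which enter Eq. (1), do not determine $R$. Loops of three almost always do, and loops of four always do, however many populations there are (Theorem 1). These lengths translate into thresholds $N^{1/3}$ and $N^{1/2}$ for the number of recorded neurons (Theorem 2). The same two scales are known from the approximation of Wishart matrices [11,12].

We consider $K\ge2$ populations of sizes $N_a=\alpha_aN$, with fixed known $\alpha_a>0$, and write $\Pi_a$ for the coordinate projection onto population $a$. In linear response the integral covariances $c_{ij}$ form the matrix

$$C=G\,\mathbf D\,G^{\mathrm T},\qquad G=(1-W)^{-1},\qquad \mathbf D=\sum_aD_a\Pi_a .\tag{2}$$

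The connectivity is $W=\bar W+W^\circ$. The entries of $W^\circ$ are independent and centered, with variance $\sigma_{ij}^2=S_{ab}/N_b$ for $i$ in population $a$ and $j$ in population $b$. The law of $\sqrt N\,W^\circ_{ij}$ depends only on $(a,b)$, and these laws are either all Gaussian or all bounded.

An *architecture* is a pair $(S,D)$ with $S_{ab}\ge0$, $D_a>0$, and

$$R=\sqrt{\rho(S)}<1,$$

where $\rho$ denotes the Perron root. This $R$ is the bulk radius [2]. The architecture is *homogeneous* if $S_{ab}=R^2\alpha_b$ and $D_a$ is constant. "Almost every" refers to Lebesgue measure on $(S,D)$.

The mean $\bar W$ is unknown, constant on blocks, and may depend on $N$ in any way for which $\|G\|=O_P(1)$, that is, bounded in probability. This allows excitatory-inhibitory Erdős–Rényi networks whose population modes are not critical. For $\bar W=0$ the condition is automatic, by the first lemma. A *word* is a product of fixed length of the matrices $G$, $G^{\mathrm T}$, $\mathbf D$, $\Pi_a$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Frobenius norm.

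**Lemma 1.** *(a) For some constant $L$, the bound $\|W^\circ\|+\|(1-W^\circ)^{-1}\|\le L$ fails with probability smaller than any power of $1/N$.*

*(b) Every word $B$ satisfies $\|B\|=O_P(1)$ and $\sum_{i\ne j}B_{ij}^4=O_P(1)$.*

*Proof.* (a) We use the following case of the sharp matrix concentration theorems [13, Sec. 2.1; 14, Sec. 2.3]. Let a symmetric matrix of order $2N$ have independent entries up to symmetry, with centered parts that are all Gaussian of variance $O(1/N)$ or all bounded by $O(N^{-1/2})$. Form the operator in which these parts are replaced by free semicircular elements of equal variance. Except with probability $O(Ne^{-\ln^2N})$, the spectrum of the matrix lies within $o(1)$ of the spectrum of this operator.

We apply this to the symmetric dilation of $1-W^\circ$. With free creation operators $l_{ij}$, the counterpart of $W^\circ$ is $U_++U_-$, where

$$U_+=\sum\sigma_{ij}E_{ij}\otimes l_{ij},\qquad U_-=\sum\sigma_{ij}E_{ij}\otimes l_{ij}^* .$$

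Since $l_{ij}^*l_{i'j'}=\delta_{ii'}\delta_{jj'}$, we have $\|U_-U_+\|=O(1/N)$. Thus $1-U_+-U_-=(1-U_-)(1-U_+)+O(1/N)$. Moreover, $\|U_+^k\|^2$ and $\|U_-^k\|^2$ are the largest column sum and row sum of the $k$-th power of the matrix $(\sigma_{ij}^2)$. Both are $O(\|S^k\|)$, so the two Neumann series converge uniformly in $N$. This proves (a).

(b) The norm bound is immediate. Let first $\bar W=0$, and set $B$ to zero unless $\|G\|\le2L$. The matrix $\mathrm EB$ has bounded norm and is invariant under permutations within populations. Its off-diagonal entries are therefore $O(N^{-1/2})$, and it suffices to show $\|B_{ij}-\mathrm EB_{ij}\|_{L^4}=O(N^{-1/2})$.

For Gaussian weights this is Gaussian concentration, since the resolvent identity makes $B_{ij}$ an $O(1)$-Lipschitz function on $\{\|G\|\le2L\}$. For bounded weights, resample $W_{kl}$. On $\{\|G\|\le L\}$, the Sherman–Morrison formula bounds the change in $B_{ij}$ by a constant times

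$$N^{-1/2}(x_ky_l+x_ly_k)+N^{-1}(x_k+x_l)(y_k+y_l).$$

Here $x$ and $y$ are sums of the absolute values of row $i$ and of column $j$ of finitely many words, so they have bounded Euclidean norms. The squared changes thus sum to $O(1/N)$. By the moment form of the Efron–Stein inequality [15, Thm. 2], the squared $L^4$ fluctuation is at most a constant times the $L^2$ norm of this sum.

A mean $\bar W$ changes $G$ by a matrix of rank at most $K$ and norm $O_P(1)$. It therefore changes every word by $O_P(1)$ in Frobenius norm, which preserves (b). ∎

To collect the statistics of covariances we introduce one source $\theta_a$ per population and put $\Theta=\sum_a\theta_a\Pi_a$. Here and below, a neuron index on a population quantity refers to the population of that neuron. The *loops of length $k$* are

$$F_k^N(\theta)=\frac1N\operatorname{tr}(\Theta C)^k=\frac1N\sum_{i_1,\dots,i_k}\theta_{i_1}\cdots\theta_{i_k}\,c_{i_1i_2}c_{i_2i_3}\cdots c_{i_ki_1}.\tag{3}$$

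Their generating function has an explicit Legendre transform. Let $q=(1-S)^{-1}D$.

**Lemma 2.** *Each $F_k^N$ converges in probability to a polynomial $F_k$ that depends only on the architecture. For centered Gaussian weights the error is $O_P(1/N)$. Put*

$$\Gamma(g)=\sum_x\alpha_x\Big[\frac{g_x}{d_x}-1-\ln\frac{g_x}{d_x}\Big],\qquad d=D+Sg .$$

*Near $\theta=0$ and $g=q$, the following two maps are inverse to each other:*

$$\alpha_ag_a=\frac{\partial}{\partial\theta_a}\sum_{k\ge1}\frac{(-1)^{k-1}}kF_k(\theta),\qquad \alpha_a\theta_a=-\frac{\partial\Gamma}{\partial g_a}.\tag{4}$$

*Proof.* Let $W$ be centered Gaussian and let $\theta$ lie in a small complex polydisc. On the event of Lemma 1(a) the matrix

$$\mathcal G=\begin{pmatrix}\Theta&1-W^{\mathrm T}\\1-W&-\mathbf D\end{pmatrix}^{-1}$$

is bounded, because at $\theta=0$ its blocks are $C,G,G^{\mathrm T},0$. Its upper left block is $(C^{-1}+\Theta)^{-1}$. Multiply $\mathcal G$ by a Lipschitz cutoff that equals one on this event and vanishes where the bound with $2L$ fails. All terms caused by the cutoff are smaller than any power of $1/N$.

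Average the diagonals of the four blocks over population $a$. By the Gaussian Poincaré inequality these averages have variance $O(N^{-2})$. Call their means $g_a,r_a,r_a,-h_a$. Gaussian integration by parts in $\mathcal G^{-1}\mathcal G=1$ gives

$$\begin{pmatrix}u_a&1\\1&-d_a\end{pmatrix}\begin{pmatrix}g_a&r_a\\r_a&-h_a\end{pmatrix}=1+O(1/N),$$

where $u=\theta+S^*h$ and $S^*_{ab}=\alpha_bS_{ba}/\alpha_a$. The omitted contractions are $N^{-2}$ times traces of bounded matrices. Componentwise, and up to $O(1/N)$,

$$g=\frac d{1+ud},\qquad h=\frac u{1+ud}.\tag{5}$$

Equations of this type are standard for noncentered Gram matrices [16].

At $\theta=0$ we have $h=0$ and hence $g=q+O(1/N)$, and $(g,h)$ is uniformly Lipschitz in $\theta$. The Jacobian of the system (5) at $(q,0)$ is block triangular with invertible diagonal blocks $1-S$ and $1-S^*$. On a small polydisc, $(g,h)$ is therefore within $O(1/N)$ of the unique analytic solution near $(q,0)$. For this solution $u=1/g-1/d$ and $h=1/d-g/d^2$. Substituting these in $\theta=u-S^*h$ gives the second equation in (4). Expanding $N^{-1}\operatorname{tr}\Pi_a(C^{-1}+\Theta)^{-1}$ in $\theta$ and applying Cauchy's formula gives the first equation and the error bound.

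For bounded centered weights, apply the Weierstrass theorem to $G=[(1-W)^{\mathrm T}(1-W)]^{-1}(1-W)^{\mathrm T}$. On the event of Lemma 1(a), it shows that $G$ is uniformly approximated in norm by polynomials in $W$ and $W^{\mathrm T}$. By Wigner's moment method, the limiting normalized traces of polynomials in $W$, $W^{\mathrm T}$, $\Pi_a$ depend only on the variances. Finally, a mean $\bar W$ changes $F_k^N$ by $O_P(1/N)$, by the rank argument above. ∎

In particular $q_a$ is the mean auto-covariance in population $a$. We measure activity in these units by setting $g_a=q_a(1+z_a)$ and

$$P_{ab}=S_{ab}\,q_b/q_a .$$

Row $a$ of $P$ sums to $1-D_a/q_a$. Architectures thus correspond smoothly and one-to-one to pairs $(P,q)$ in which $q$ is positive and $P$ is nonnegative with row sums below one. Also $R^2=\rho(P)$.

With $w=Pz$, expansion gives $\Gamma=\sum_{k\ge2}(-1)^k\Gamma_k/k$, where

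$$\Gamma_k(z)=\sum_x\alpha_x\big[z_x^k-k\,z_xw_x^{k-1}+(k-1)\,w_x^k\big].\tag{6}$$

The form $\Gamma_2=\sum_x\alpha_x(z_x-w_x)^2$ is positive definite. By reversion of the power series (4), the data $(F_1,\dots,F_k)$ and $(q,\Gamma_2,\dots,\Gamma_k)$ determine each other continuously. At second order, with $Q=(1-P)^{-1}$,

$$F_2(\theta)=\sum_x\frac1{\alpha_x}\Big(\sum_a\alpha_aq_a\theta_aQ_{ax}\Big)^2.\tag{7}$$

For a homogeneous network, subtracting the auto-covariances from Eq. (7) gives Eq. (1). In general $\Gamma_2$ fixes $1-P$ only up to a rotation. The higher forms resolve this ambiguity.

**Theorem 1.** *Fix the fractions $\alpha_1,\dots,\alpha_K$.*

*(a) Two architectures with the same $F_1,F_2,F_3,F_4$ are equal.*

*(b) Almost every architecture, and every homogeneous one, is the only architecture with its $F_1,F_2,F_3$.*

*(c) If $K\ge3$ and the $\alpha_a$ are not all equal, there are two architectures with all $S_{ab}>0$ that have the same $F_1,F_2,F_3$ and different radii.*

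*(d) If the $\alpha_a$ are equal, each homogeneous architecture with $0<R<1$ has the same $F_1,F_2$ as a layered architecture, meaning one with triangular $S$, whose radius satisfies*

$$R'^2\le\frac1{K(1-R^2)^2}.$$

Part (a) is a uniqueness statement for a tensor decomposition, in the spirit of [17], but it needs no rank or genericity condition. The dimension count in its proof is modeled on the linear version of Kneser's theorem [18].

*Proof of (a) and of the homogeneous case of (b).* Let $k\in\{3,4\}$, let $P$ have row sums below one, and suppose that some real matrix $P'\ne P$ gives the same forms $\Gamma_2,\dots,\Gamma_k$. Regard the rows $p_x,p'_x$ as points of $\mathbb R^K$, with unit vectors $e_x$. For a polynomial $f$ put

$$\Lambda_P(f)=\sum_x\alpha_x\big[f(p_x)+\nabla f(p_x)\cdot(e_x-p_x)\big].$$

For affine $f$ this does not depend on $P$. For $f(p)=(z\cdot p)^j$ it equals $\sum_x\alpha_xz_x^j-\Gamma_j(z)$. Powers of linear forms span the homogeneous polynomials, so $\Lambda_P-\Lambda_{P'}$ vanishes in degree at most $k$.

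Form a graph with one edge from $p_x$ to $p'_x$ for each $x$ with $p_x\ne p_x'$. Its vertices are the distinct endpoints. Define

$$\iota_{px}=\alpha_x(\mathbb 1_{p_x=p}-\mathbb 1_{p'_x=p}),\qquad s_p=\sum_x\iota_{px},\qquad \tau_p=\sum_x\iota_{px}(e_x-p).$$

Then

$$(\Lambda_P-\Lambda_{P'})(f)=\sum_p\big[s_pf(p)+\nabla f(p)\cdot\tau_p\big].$$

Call a set of vertices *null* if its part of this sum vanishes in degree at most $k$. The whole vertex set is null, and so is the difference of two nested null sets. The vertices are therefore partitioned into minimal nonempty null sets. Choose one of these, $\mathcal X$, that contains a row of $P$. Let $n=|\mathcal X|$, and let $\kappa$ count the connected components of the graph that lie entirely in $\mathcal X$.

Consider the algebra $\mathcal A=\mathbb R^{\mathcal X}\oplus\varepsilon\mathbb R^{\mathcal X}$ with pointwise multiplication and $\varepsilon^2=0$. We write its elements as $y=\bar y+\varepsilon\dot y$ and put $\ell(y)=\sum_p(s_p\bar y_p+\dot y_p)$. The bilinear form $\ell(yy')$ is nondegenerate, since its $2\times2$ Gram matrix at each vertex has determinant $-1$. The map

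$$f\mapsto\big(f(p)+\varepsilon\,\nabla f(p)\cdot\tau_p\big)_{p\in\mathcal X}$$

is a ring homomorphism. Let $V$ be the image of the affine functions, and $V^j$ the span of $j$-fold products of elements of $V$. Nullity says that $\ell(V^k)=0$. Thus $V^2$ is orthogonal to $V^{k-2}$, and

$$\dim V^2+\dim V^{k-2}\le2n .\tag{8}$$

We first bound $\dim V$. Let $U\subset\mathbb R^{\mathcal X}$ consist of the vectors that sum to zero on each of the $\kappa$ components. This is the range of the weighted incidence matrix $\iota$ restricted to $\mathcal X$. The map $y\mapsto s\bar y+\dot y$ sends the image of an affine $f$ to $\big(\sum_x\iota_{px}f(e_x)\big)_p$, so it maps $V$ onto $U$. Its kernel contains the image of the affine function $1-\mathbf 1\cdot p$. This image is nonzero because $\mathcal X$ contains a row of $P$. Hence

$$\dim V\ge n-\kappa+1,\qquad V\cap\varepsilon\mathbb R^{\mathcal X}\subset\varepsilon U .\tag{9}$$

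We next bound $\dim V^2$. For $(y_1,y_2)$ in a dense open subset of $V\times V$, both elements are invertible, the ratio $\bar y_1/\bar y_2$ is injective on $\mathcal X$, and the map

$$V\times V\to V^2,\qquad(a_1,a_2)\mapsto y_1a_1-y_2a_2$$

has the largest rank among all such maps. Its kernel consists of the pairs $(hy_2,hy_1)$ with $h$ in

$$\mathcal H=\{h\in\mathcal A:\ hy_1\in V,\ hy_2\in V\}.$$

Any variation of $(y_1,y_2)$ must send the kernel into the image, for otherwise the rank would increase. Hence $hy_1V$ and $hy_2V$ lie in $y_1V+y_2V$. In other words, every $h\in\mathcal H$ maps the space $y_1V+y_2V$ into itself.

Suppose that for every such pair some $h\in\mathcal H$ has nonconstant $\bar h$. By Hermite interpolation, the indicator $e$ of a level set of $\bar h$ is a polynomial in $h$. Therefore $ey_1V\subset V^2$. The finitely many subspaces $\{y\in V:eyV\subset V^2\}$, indexed by indicators $e\ne0,1$, then cover an open subset of $V$, so one of them equals $V$. For this $e$ we get $eV^k\subset V^k$ and $\ell(eV^k)=0$, contradicting the minimality of $\mathcal X$.

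For some pair, therefore, $\mathcal H=\mathbb R\oplus\varepsilon\mathcal H_0$. By (9), each $h\in\mathcal H_0$ satisfies $h\bar y_1\in U$ and $h\bar y_2\in U$. Every component has at least two vertices and $\bar y_1/\bar y_2$ is injective, so these are $2\kappa$ independent conditions. Thus $\dim\mathcal H\le1+n-2\kappa$, and

$$\dim V^2\ge2\dim V-\dim\mathcal H\ge n+1 .$$

For $k=4$ this contradicts (8), which proves (a). For $k=3$, Eqs. (8) and (9) force $\kappa\ge2$. But a homogeneous $P$ has equal rows, so the graph is connected and $\kappa\le1$. ∎

*Proof of the rest of (b).* Let $P'\ne P$ be nonnegative with row sums at most one. Put $\bar P=(P+P')/2$ and

$$M=\bar P(1-\bar P)^{-1},\qquad\Omega=\tfrac12(P-P')(1-\bar P)^{-1}\ne0 .$$

Then $P$ and $P'$ are $(M\pm\Omega)(1+M)^{-1}$. Substitute $z=(1+M)u$ in Eq. (6), so that $w=Mu\pm\Omega u$. Equality of $\Gamma_2$ and of $\Gamma_3$ becomes

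$$\sum_x\alpha_xu_x(\Omega u)_x=0,\qquad3\sum_x\alpha_xu_x(\Omega u)_x(Mu)_x=\sum_x\alpha_x(\Omega u)_x^3\tag{10}$$

for all $u$. The first identity says that $\alpha_a\Omega_{ab}$ is antisymmetric. For $a\neq b$, the coefficient of $u_au_b^2$ in the second gives

$$\alpha_a\Omega_{ab}\,(M_{ab}-M_{bb})=\sum_x\alpha_x\Omega_{xa}\Omega_{xb}^2 .$$

Fix the support of $\Omega$, which has $2r\ge2$ elements. Then $\Omega$ has $r$ parameters, and $2r$ off-diagonal entries of $M$ are smooth functions of $\Omega$ and the diagonal of $M$. So $(M,\Omega)$ lies on a manifold of dimension $K^2-r$. The exceptional $P$ lie in finitely many smooth images of such manifolds and form a set of measure zero. ∎

*Proof of (c).* Number the populations so that $\alpha_2\ne\alpha_3$, and put $y_x=\alpha_x^{2/3}u_x$. For a positive vector $l$ and small $\delta>0$ define

$$(Mu)_x=l\cdot u-\delta^2y_x,\qquad(\Omega u)_x=\delta\,\alpha_x^{-1/3}(y_{x+1}-y_{x-1}).$$

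The second formula applies to $x=1,2,3$, with indices modulo three, and the other rows of $\Omega$ vanish. The first identity in (10) holds, and both sides of the second equal $3\delta^3(y_1-y_2)(y_2-y_3)(y_3-y_1)$.

At $\delta=0$ the matrices $(M\pm\Omega)(1+M)^{-1}$ equal $\mathbf 1l^{\mathrm T}/(1+l\cdot\mathbf 1)$, which is positive with row sums $\rho_0<1$. For small $\delta$ and a common $q$ they therefore define architectures with positive $S$. Their Perron roots are

$$\rho_0\pm(1-\rho_0)\frac{l\cdot\Omega\mathbf 1}{l\cdot\mathbf 1}+O(\delta^2).$$

Since $(\Omega\mathbf 1)_1\ne0$, a suitable $l$ makes the first-order term nonzero. ∎

*Proof of (d).* Put $\epsilon=1-R^2$, $t_a=a+K\epsilon^2/(1-\epsilon^2)$, and $s_a=z_1+\dots+z_a$. For the homogeneous network,

$$K\,\Gamma_2=\sum_{a=1}^Kz_a^2-\frac{s_K^2}{t_K}=\sum_{a=1}^K\Big(1-\frac1{t_a}\Big)\Big(z_a-\frac{s_{a-1}}{t_{a-1}}\Big)^2 .$$

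The second equality holds because the $a$-th summand is $z_a^2-s_a^2/t_a+s_{a-1}^2/t_{a-1}$. Define $P'$ by

$$\big((1-P')z\big)_a=\sqrt{1-1/t_a}\,\big(z_a-s_{a-1}/t_{a-1}\big),$$

and keep $q$. The matrix $P'$ is nonnegative and triangular, and has the same $\Gamma_2$. Its row sums are below one because $t_{a-1}>a-1$. Finally, $R'^2=1-\sqrt{1-1/t_1}\le1/t_1\le1/(K\epsilon^2)$. ∎

Feedforward structure is known to amplify activity without eigenvalues near instability [19]. Part (d) shows that it can reproduce the mean auto-covariance and the variance of cross-covariances of a nearly critical network, for every pair of populations.

We now turn to recordings. Each neuron belongs to the recorded set $I$ independently with probability $\pi=m/N$, and its population is known. The data are the submatrix $C_{II}$. Let $\hat F_k$ be the sum (3) restricted to recorded neurons, with each term divided by $\pi^{|\{i_1,\dots,i_k\}|}$. This combines inverse probability weighting [20] with the use of cycles to estimate spectral moments [21].

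**Lemma 3.** *For $k\le4$,*

$$\hat F_k-F_k^N=O_P\big(m^{-1/2}+N^{k/2-1}m^{-k/2}\big).$$

*The same accuracy is attainable from $T\ge cN$ independent samples of $\mathcal N(0,C_{II})$, for any fixed $c>0$.*

*Proof.* Fix $\theta$. For a set $J$ of neurons let $\omega(J)$ be the sum of those terms of $NF_k^N$ whose loop visits all of $J$. Expanding $\hat F_k$ in the independent centered variables $\mathbb 1_{i\in I}/\pi-1$ gives

$$\mathrm E\big[(\hat F_k-F_k^N)^2\mid C\big]\le N^{-2}\sum_{1\le|J|\le k}\pi^{-|J|}\omega(J)^2 .\tag{11}$$

The indicator that a loop visits $J$ is $\prod_{j\in J}\big[1-\prod_s(1-\delta_{i_sj})\big]$. Expanding it writes $\omega(J)$ as a bounded linear combination of cyclic products $B^1_{j_1j_2}\cdots B^r_{j_rj_1}$ of words, with $\{j_1,\dots,j_r\}=J$.

For $|J|=1$ these products are uniformly $O_P(1)$, and the contribution to (11) is $O_P(1/m)$. For $|J|\ge2$, drop the bounded diagonal factors. A cycle of at least two off-diagonal factors remains. The sum of its squares over all indices is the trace of a product of the matrices $\big((B^s_{ij})^2\mathbb 1_{i\ne j}\big)$. This trace is at most the product of their Frobenius norms, which is $O_P(1)$ by Lemma 1(b). These $J$ thus contribute $O_P(N^{-2}\pi^{-k})$.

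Given samples, split them into four equal batches and use the empirical covariance of a different batch for each factor of a loop. We may regard the samples as restrictions of samples $C^{1/2}\zeta$ of the whole network, with $\zeta$ standard Gaussian. Each matrix product above, including the one in (3), is then multilinear in the empirical covariances. Its conditional mean is the corresponding product with $C$. The gradient of an entry with respect to the $\zeta$ is bounded by $T^{-1/2}$ times a polynomial in the norms of the normalized data matrices, which have bounded moments for $T\ge cN$. The Gaussian Poincaré inequality in $L^4$ gives entrywise fluctuations $O(N^{-1/2})$. So the bounds of Lemma 1(b) persist, and $F_k^N$ changes by $O_P(N^{-1/2})$. ∎

Loops of length three thus become measurable for $m\gg N^{1/3}$, and loops of length four for $m\gg N^{1/2}$. Below these scales no other statistic can replace them.

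**Lemma 4.** *Let $k\in\{2,3\}$. Let two centered Gaussian networks have the same $F_1,\dots,F_k$, and let all $S_{ab}>0$ in one of them. If $m^{k+1}=o(N^{k-1})$, the total variation distance between the laws of their recordings tends to zero.*

*Proof.* We show that the logarithmic gradient of the density of the data is nearly a polynomial fixed by the short loops. Since $|I|=O_P(m)$, we may fix $I$ and assume $|I|=m$ with $1\le m\le\sqrt N$.

*Reduction to a rotation.* The law of $C$ is invariant under conjugation by the group $\prod_aSO(N_a)$. We may therefore fix $C$, draw $O$ from Haar measure on this group, and observe

$$Y=X_{II},\qquad X=O^{\mathrm T}CO-\sum_aq_a\Pi_a .$$

By Lemmas 1 and 2, after discarding a set of matrices $C$ of arbitrarily small probability, we have $\|X\|=O(1)$ and

$$\begin{aligned}\operatorname{tr}\Pi_aX&=O(1),\\ \operatorname{tr}\Pi_aX\Pi_bX&=N\alpha_a\alpha_b\,v_{ab}+O(1),\\ \operatorname{tr}\Pi_aX\Pi_bX\Pi_cX&=N\alpha_a\alpha_b\alpha_c\,t_{abc}+O(1).\end{aligned}\tag{12}$$

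These traces are symmetric in their labels. Hence $v$ is determined by $F_1,F_2$, and $t$ by $F_1,F_2,F_3$. Equation (7) and the entrywise bound $Q\ge1+P$ give

$$v_{ab}=q_aq_b\Big(\sum_x\frac{Q_{ax}Q_{bx}}{\alpha_x}-\frac{\delta_{ab}}{\alpha_a}\Big)>0 .$$

Write $\bar\alpha_{ij}=(\alpha_i+\alpha_j)/2$ and $\tilde Y_{ij}=Y_{ij}/v_{ij}$, and let $\circ$ be the entrywise product. Define

$$\Sigma^a=\Big(X\Pi_aX-\alpha_a\sum_bv_{ab}\Pi_b\Big)_{II},\qquad Z^a_{ij}=\Sigma^a_{ij}-\alpha_at_{aij}\tilde Y_{ij}.$$

The matrix $Z^a$ is the $II$ block of a symmetric polynomial $X^a$ in $X$ and the $\Pi_b$. By (12),

$$\operatorname{tr}\Pi_bX^a=O(1),\qquad\operatorname{tr}\Pi_bX^a\Pi_cX=O(1).\tag{13}$$

Let $w$ range over the finitely many monomials in $X$ and the $\Pi_a$ of degree at most four in $X$. By invariance, $\mathrm Ew=\sum_aN_a^{-1}\operatorname{tr}(\Pi_aw)\Pi_a$. Put

$$\eta=\sqrt{m/N}+\max_w\|(w-\mathrm Ew)_{II}\| .$$

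A 1-Lipschitz function on the group deviates from its mean by $s$ with probability at most $2e^{-cNs^2}$ [22, Thm. 5.17]. Applied on a net of the unit sphere of $\mathbb R^I$, this shows that $\|\eta\|_{L^p}=O(\sqrt{m/N})$ for each $p$. It also shows that $\eta$ exceeds any fixed positive number only with exponentially small probability. For large $N$ we have $\|Y\|\le\eta$.

*Calculus on the group.* Give the Lie algebra the inner product $2\operatorname{tr}A^{\mathrm T}A'$. Let $H,H'$ denote symmetric matrices supported on $I\times I$, and let $(E_\beta)$ be a Frobenius-orthonormal basis of these. Errors in such matrices are measured in $\|\cdot\|_2$.

For $X'\in\{X,X^a\}$, the derivative along $A$ is $[X',A]$. Therefore $\nabla\operatorname{tr}HX'=\frac12\sum_b\Pi_b[X',H]\Pi_b$, and

$$\big\langle\nabla\operatorname{tr}HX',\nabla\operatorname{tr}H'X\big\rangle=\sum_b\operatorname{tr}\big(\Pi_bHX'\Pi_b[X,H']\big).\tag{14}$$

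Write this bilinear form as $\langle H,\mathcal KH'\rangle$ for $X'=X$ and as $\langle H,\mathcal J^aH'\rangle$ for $X'=X^a$. With $\mathcal K_0H=\bar\alpha\circ v\circ H$, Eqs. (12)–(14) give

$$\mathcal KH=\mathcal K_0H+\tfrac12\sum_a(\Pi_aH\Sigma^a+\Sigma^aH\Pi_a)+O(\eta^2\|H\|_2),\qquad\|\Sigma^a\|+\|\mathcal J^a\|=O(\eta).\tag{15}$$

An orthonormal basis of the Lie algebra consists of the matrices $A=(E_{ij}-E_{ji})/2$ with $i<j$ in one population. Summing $[[X',A],A]$ over it gives, for $i$ in population $b$ and $j$ in population $c$,

$$\Delta X'_{ij}=-\tfrac14(N_b+N_c-2+2\delta_{bc})X'_{ij}+\tfrac12\delta_{ij}\operatorname{tr}\Pi_bX'.$$

Hence

$$\Delta Y=-\tfrac N2\,\bar\alpha\circ Y+O(\sqrt m),\qquad\Delta Z^a=-\tfrac N2\,\bar\alpha\circ Z^a+O(\sqrt m).\tag{16}$$

Let $\partial_\beta$ be the derivative along $\nabla\operatorname{tr}E_\beta X$. For $\mathcal M\in\{\mathcal K,\mathcal J^a\}$ and any operator $\mathcal B$ we claim

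$$\Big\|\sum_\beta(\partial_\beta\mathcal M)\mathcal BE_\beta\Big\|_2=O(m^{3/2}\|\mathcal B\|).\tag{17}$$

By (14), the inner product of this sum with $H$ is, after transpositions, a bounded combination of terms

$$\sum_\beta\operatorname{tr}\big(Hw_1(\mathcal BE_\beta)w_2E_\beta w_3\big),$$

where the $w_s$ are $II$ blocks of monomials. Each term is the trace of $\mathcal B$ composed with the map $H'\mapsto w_3Hw_1H'w_2$, compressed to symmetric matrices. The trace norm of this map is at most the product of the trace norms of $w_3Hw_1$ and $w_2$. It is thus at most $m^{3/2}\|H\|_2\prod_s\|w_s\|$, which proves (17).

The same estimate shows that replacing each $w_s$ by its mean costs $O(m^{3/2}\eta\|\mathcal B\|)$. For $\mathcal M=\mathcal K$ only monomials of degree at most three occur, and (12) gives their means up to $O(1/N)$.

*The density of the data.* Fix a small $\epsilon_0>0$. By (15), $\mathcal K^{-1}$ is bounded on $\{\eta\le\epsilon_0\}$. There we define the matrix-valued vector fields

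$$\xi=\mathcal K^{-1}\nabla Y,\qquad\xi^a=\nabla Z^a-\mathcal J^a\xi .$$

The derivative of a function $\varphi(Y)$ along $\xi$ is its Euclidean gradient, and its derivative along $\xi^a$ is zero. We have

$$\operatorname{div}\xi=\mathcal K^{-1}\Delta Y-\mathcal K^{-1}\sum_\beta(\partial_\beta\mathcal K)\mathcal K^{-1}E_\beta .$$

By (15), (17), and the remark after (17), the second term, including its sign, equals $\Psi+O(m^{3/2}\eta)$. Here $\Psi=O(m^{3/2})$ is deterministic and depends on the network only through $v$ and $t$. In the first term we use (16) and expand $\mathcal K^{-1}$ to first order by (15). Since $\|Y\|_2\le\sqrt m\,\eta$ and $m\le N\eta^2$, we obtain

$$\operatorname{div}\xi=-N\nabla\Phi(Y)+\Psi+\tfrac N4\mathcal K_0^{-1}\sum_a(\Pi_a\tilde YZ^a+Z^a\tilde Y\Pi_a)+O(N\sqrt m\,\eta^3+\sqrt m),\tag{18}$$

where

$$\Phi(Y)=\tfrac14\sum_{i,j}\frac{Y_{ij}^2}{v_{ij}}-\tfrac16\sum_{i,j,l}t_{ijl}\tilde Y_{ij}\tilde Y_{jl}\tilde Y_{li}.$$

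In particular $\operatorname{div}\xi=O(N\sqrt m\,\eta)$. Equations (15)–(17) now give

$$\operatorname{div}\xi^a=\Delta Z^a-\mathcal J^a\operatorname{div}\xi-\sum_\beta(\partial_\beta\mathcal J^a)\mathcal K^{-1}E_\beta=-\tfrac N2\,\bar\alpha\circ Z^a+O(N\sqrt m\,\eta^2).\tag{19}$$

Let $\chi\in[0,1]$ be a Lipschitz function of $\eta$ that equals one below $\epsilon_0/2$ and zero above $\epsilon_0$. From now on we weight Haar measure by $\chi^2$ and normalize. This is an exponentially small change in total variation. The terms with $\nabla\chi/\chi$ that arise on integrating by parts are exponentially small in the weighted $L^2$ norm, and we omit them.

Integrating $\xi^a$ by parts against $\varphi(Y)$ gives $\mathrm E[\operatorname{div}\xi^a\mid Y]=0$. By (19),

$$\|\mathrm E[Z^a\mid Y]\|_2=O\big(\sqrt m\,\mathrm E[\eta^2\mid Y]\big).$$

Integrating $\xi$ by parts shows that the distributional gradient of the law of $Y$ is that law multiplied by $\mathrm E[\operatorname{div}\xi\mid Y]$. Thus $Y$ has a density $f$ with $\sqrt f\in H^1$. We take the conditional expectation in (18) and use $\|Y\|\le\eta$ in the terms with $Z^a$. This gives

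$$\nabla\ln f=-N\nabla\Phi+\Psi+r,\qquad\mathrm E\|r\|_2^2=O(N^2m\,\mathrm E\eta^6+m)=O(m^4/N+m).\tag{20}$$

*Comparison.* Let $f_0$ be the probability density proportional to $\exp(-N\Phi+\operatorname{tr}\Psi Y)$ on the convex set $\|Y\|\le2\epsilon_0$. The cubic part of $\Phi$ has Hessian $O(\|Y\|)$. For small $\epsilon_0$ the Hessian of $-\ln f_0$ is therefore at least $cN$. The Brascamp–Lieb inequality [23] then states that $\operatorname{Var}_{f_0}\psi\le(cN)^{-1}\int|\nabla\psi|^2f_0$. For $\psi=\sqrt{f/f_0}$ it yields

$$d_{\mathrm{TV}}(f,f_0)^2\le1-\Big(\int\sqrt{ff_0}\Big)^2\le\frac{\mathrm E\|r\|_2^2}{4cN}=O\Big(\frac{m^4}{N^2}+\frac mN\Big).$$

For $k=3$ we may use the same $f_0$ for both networks and all retained $C$, and the claim follows.

For $k=2$, move $\Psi$ and the cubic part of $\Phi$ into the remainder in (20). Both contribute $O(m^{3/2})$ in $L^2$. The new $f_0$ depends only on $v$, and the squared distance is $O(m^3/N)$. ∎

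Together these results determine how many neurons are needed to infer the operational regime. An estimator is *consistent* if it converges in probability to the true value as $N\to\infty$. The negative statements below hold even if $C_{II}$ is known exactly.

**Theorem 2.** *Consider the model (2), with fixed known population fractions and labeled, randomly sampled neurons.*

*(a) If $m/N^{1/2}\to\infty$, one estimator of $(S,D,R)$ is consistent for every architecture. If $m/N^{1/2}\to0$, $K\ge3$, and the $\alpha_a$ are not all equal, no estimator of $R$ is consistent for all centered Gaussian networks.*

*(b) If $m/N^{1/3}\to\infty$, one estimator of $(S,D,R)$ is consistent for almost every architecture and for all homogeneous ones. If $m/N^{1/3}\to0$ and the weights are centered Gaussian, any estimator of $R$ is consistent only on a set of architectures of measure zero.*

*(c) Let $0<R<1$ and $\delta>0$. For sufficiently many equal populations there are two centered Gaussian networks, one homogeneous with radius $R$ and one layered with radius below $\delta$, with the following property. The total variation distance between their recordings tends to zero if $m/N^{1/3}\to0$, and to one if $m/N^{1/3}\to\infty$.*

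*The consistent estimators in (a) and (b) need only $T\ge cN$ independent samples of $\mathcal N(0,C_{II})$.*

*Proof.* Take $k=4$ in (a) and $k=3$ in (b). By Lemmas 2 and 3, $\hat F_1,\dots,\hat F_k$ are consistent. Reversion of (4) gives consistent estimates $\hat q,\hat\Gamma_2,\dots,\hat\Gamma_k$. Let $\hat P$ minimize the Euclidean distance between the coefficients of these forms and those in (6), over the compact set of nonnegative matrices with row sums at most one. The proofs of Theorem 1(a) and (b) exclude competitors in this entire set. Hence $\hat P\to P$ in probability, and $(S,D,R)$ are continuous functions of $(P,q)$.

The negative statement in (a) follows from Theorem 1(c) and Lemma 4 with $k=3$.

For the negative statement in (b), fix $\Omega\ne0$ with $\alpha_a\Omega_{ab}$ antisymmetric. At fixed $q$, the flow $1-P_s=e^{s\Omega}(1-P)$ preserves $\Gamma_2$, and so $F_1$ and $F_2$. For positive $P$ with left and right Perron vectors $l$ and $r$,

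$$\frac{d\rho(P_s)}{ds}\Big|_{s=0}=-(1-\rho(P))\,\frac{l\cdot\Omega r}{l\cdot r}.$$

This function is analytic on the convex set of positive matrices with row sums below one. It is not identically zero, because small multiples of $rl^{\mathrm T}$ realize all positive $l$ and $r$. It is therefore nonzero almost everywhere. Near a point where it is nonzero, $R$ is strictly monotone along short flow lines. Lemma 4 with $k=2$ makes any two points of such a line indistinguishable, so an estimator is consistent at no more than one of them. Fubini's theorem in flow coordinates gives the claim.

For (c), take the pair of Theorem 1(d) with $K>\delta^{-2}(1-R^2)^{-2}$. Lemma 4 gives the first limit. By the homogeneous case of Theorem 1(b) the two networks differ in $F_3$, so Lemmas 2 and 3 give the second. ∎

Part (c) limits the scope of Eq. (1). Once layers and unequal noise levels are admitted, widely distributed covariances do not by themselves imply a radius near one. This does not decide the operational regime of cortex, but it identifies measurements that do so within the present model. Products of three covariances separate the homogeneous network from every other architecture on the same populations, and products of four separate any two architectures.

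The results are asymptotic at fixed $K$ and fixed $R<1$, and we have not tracked how the constants grow with $K$ or as $R\to1$. They recover the variances of the connections, not the block means. They also require known population sizes, recordings from every population, and independent synapses. Whether loops of bounded length still suffice in the presence of unrecorded populations or of correlations between reciprocal connections remains open.

---

[1] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] J. Aljadeff, M. Stern, and T. Sharpee, Phys. Rev. Lett. **114**, 088101 (2015).

[3] D. Dahmen, M. Diesmann, and M. Helias, arXiv:1605.04153 (2016).

[4] D. Dahmen, S. Grün, M. Diesmann, and M. Helias, Proc. Natl. Acad. Sci. USA **116**, 13051 (2019).

[5] M. Layer, M. Helias, and D. Dahmen, PRX Life **2**, 013013 (2024).

[6] Y. Hu and H. Sompolinsky, PLoS Comput. Biol. **18**, e1010327 (2022).

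[7] D. G. Clark, arXiv:2604.23489 (2026).

[8] A. J. Wakhloo and S. Mizera, arXiv:2611.21592 (2026).

[9] V. Pernice and S. Rotter, J. Stat. Mech. P03008 (2013).

[10] S. Shimizu, P. O. Hoyer, A. Hyvärinen, and A. Kerminen, J. Mach. Learn. Res. **7**, 2003 (2006).

[11] S. Bubeck, J. Ding, R. Eldan, and M. Z. Rácz, Random Struct. Algorithms **49**, 503 (2016); T. Jiang and D. Li, J. Theor. Probab. **28**, 804 (2015).

[12] D. Chételat and M. T. Wells, Ann. Stat. **47**, 2639 (2019).

[13] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, Invent. Math. **234**, 419 (2023); arXiv:2108.06312.

[14] T. Brailovskaya and R. van Handel, Geom. Funct. Anal. **34**, 1734 (2024); arXiv:2201.05142.

[15] S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart, Ann. Probab. **33**, 514 (2005).

[16] W. Hachem, P. Loubaton, and J. Najim, Ann. Appl. Probab. **17**, 875 (2007).

[17] J. B. Kruskal, Linear Algebra Appl. **18**, 95 (1977); B. Lovitz and F. Petrov, Forum Math. Sigma **11**, e27 (2023).

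[18] D. Mirandola and G. Zémor, IEEE Trans. Inf. Theory **61**, 4928 (2015).

[19] M. S. Goldman, Neuron **61**, 621 (2009); B. K. Murphy and K. D. Miller, Neuron **61**, 635 (2009).

[20] D. G. Horvitz and D. J. Thompson, J. Am. Stat. Assoc. **47**, 663 (1952).

[21] W. Kong and G. Valiant, Ann. Stat. **45**, 2218 (2017).

[22] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019).

[23] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).
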